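# A Moon–Moser Theorem for the Motzkin–Straus Program

Claude

*Autonomous unpublished manuscript*

Pelillo and Jagota related the strict local maxima of the Motzkin–Straus program to strictly maximal cliques, and showed that other maxima can fill whole segments. We prove that on an $n$-vertex graph the program has at most $6^{n/9}$ strict local maxima, and we find all graphs attaining this number. The same bound holds for *peaks*, the connected level sets that are strictly higher than their surroundings. This determines the growth rate of the maximum number of 2-dominating independent sets, which Nagy had left open. The proof shows that a random greedy procedure ends on each peak with probability at least $6^{-n/9}$. We also bound the number of $k$-dominating independent sets by $e^{n/2k}$ for $k\ge 2$.

## 1 INTRODUCTION

Let $G$ be a simple graph on $V=\{1,\dots,n\}$, $n\ge1$, with adjacency matrix $A$. A clique $C$ is *maximal* if each vertex outside $C$ has a non-neighbor in $C$, and *strictly maximal* if each has at least two. The *characteristic vector* $\mathbf x^S$ of a nonempty set $S\subseteq V$ has entries $1/|S|$ on $S$ and $0$ elsewhere. The $d\times d$ *rook graph* $R_d$ has the squares of a $d\times d$ board as vertices, two squares being adjacent when they share a row or a column. The *join* of several graphs is their disjoint union together with all edges between different ones.

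Motzkin and Straus [1] showed that the clique number of $G$ can be read off from the optimal value of the program

$$
\begin{array}{ll}\text{maximize}& f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x\\ \text{subject to}&\mathbf x\in\mathcal K,\end{array}\tag{1}
$$

where $\mathcal K=\{\mathbf x\ge \mathbf 0:\sum_i x_i=1\}$. Clique-finding methods built on (1), such as those of [2, 3], must contend with its local maxima. Some of these are *infeasible*, meaning that they are not characteristic vectors of maximal cliques. The following result is due to Pelillo and Jagota [4], and independently to Gibbons *et al.* [5].

**Theorem 1** *A vector $\mathbf x^C$ is a strict local maximum of (1) exactly when $C$ is a strictly maximal clique.*

Here we ask in how many places an ascent method can be trapped. Since infeasible maxima come in continua [4], we count sets rather than points.

**Definition 1** *A* peak *is a nonempty compact connected set $P\subseteq\mathcal K$ on which $f$ is constant, and which has a neighborhood $U$ in $\mathcal K$ such that $f$ is strictly smaller on $U\setminus P$.*

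The one-point peaks are the strict local maxima. Every connected component of the set of global maxima is a peak. A local maximum that is joined by a level path to a point from which one can climb does not belong to a peak, and is not counted. Our main result is the following.

**Theorem 2** *Program (1) has at most $6^{n/9}$ peaks. In particular, $G$ has at most $6^{n/9}$ strictly maximal cliques. In either statement, equality holds if and only if $9$ divides $n$ and $G$ is the join of $n/9$ copies of $R_3$.*

This is the counterpart for (1) of the theorem of Moon and Moser [6], whose sharp bound for maximal cliques is $3^{n/3}$. Bomze [7] removed the infeasible maxima by regularizing (1), and in his program every maximal clique gives a strict local maximum. Theorem 2 shows the worst-case price of this step: the growth rate of the number of peaks rises from $6^{1/9}=1.2202\ldots$ to $3^{1/3}=1.4422\ldots$.

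The counting problem has also been studied in graph theory. An independent set is *$k$-dominating* if every other vertex has at least $k$ neighbors in it. Thus the strictly maximal cliques of $G$ are the 2-dominating independent sets of its complement. Let $mi_k(n)$ be the largest number of $k$-dominating independent sets in an $n$-vertex graph, and let $\zeta_k=\lim_n mi_k(n)^{1/n}$. Nagy [8] proved $6^{1/9}\le\zeta_2\le3^{1/5}$, obtaining the lower bound from $R_3$. Theorem 2 gives $\zeta_2=6^{1/9}$. For $k\ge3$, Gerbner *et al.* [9] proved $\zeta_k^k\le2.053^{1/(1.053+1/k)}$, a bound that increases from about $1.68$ to about $1.98$. In Section 5 we lower it to $\sqrt e<1.65$. For line graphs, the 2-dominating independent sets include the perfect matchings of the underlying graph, and for those matchings the bound $6^{n/9}$ already follows from the Kahn–Lovász inequality (see [10]).

We bound the number of solutions by showing that a randomized procedure returns each one with large probability. This idea comes from the work of Paturi, Pudlák and Zane [11] on satisfiability; see also Feder and Motwani [12]. Our procedure gives priority to vertices of degree at most one, as in Karp and Sipser [13], and its analysis uses small corrections at vertices of low degree, as in the measure-and-conquer method [14]. Our corrections depend on the solution being sought, and they are balanced over the whole graph.

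## 2 PEAKS

From now on we work in the complement $H$ of $G$. Adjacency, the degree $d(v)$, the neighborhood $N(v)$ and the set $N[v]=N(v)\cup\{v\}$ all refer to $H$. The cliques of $G$ are the independent sets of $H$. Let $M$ be the adjacency matrix of $H$ plus the identity. On $\mathcal K$ we have

$$q(\mathbf x):=\mathbf x^TM\mathbf x=1-2f(\mathbf x).$$

**Definition 2** *Let $I$ be independent, and let $v\notin I$ have exactly one neighbor $u$ in $I$. Replacing $u$ by $v$ is an* exchange. *A* class *consists of all independent sets reachable from a given one by exchanges. A class is* closed *if all its members are maximal independent sets.*

Exchanges are reversible, so distinct classes are disjoint. The closed classes with one member are exactly the 2-dominating independent sets.

Let $Q_1,\dots,Q_r$ be disjoint nonempty cliques of $H$ with no edges between different ones. A *transversal* consists of one vertex from each $Q_i$. The transversals are independent and lie in a single class. The convex hull of their characteristic vectors is

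$$\Big\{\mathbf x\in\mathcal K:\ \sum_{v\in Q_i}x_v=1/r\ \text{ for } i=1,\dots,r\Big\}.$$

We call this set a *cell* of that class. On it $q=1/r$. For a class $\mathcal C$, let $P(\mathcal C)$ be the union of its cells.

Cells generalize the lattices of cliques described in [4], and the set of global maxima is known to be a union of cells [15]; see also [5]. We need the corresponding description of peaks.

**Proposition 3** *The map $\mathcal C\mapsto P(\mathcal C)$ is a bijection from the closed classes of $H$ to the peaks of (1). For a nonempty independent set $J$, we have $\mathbf x^J\in P(\mathcal C)$ if and only if $J\in\mathcal C$.*

**Proof:** If $\mathbf x^J$ lies in a cell, then $J$ is contained in $\bigcup Q_i$ and meets each $Q_i$ exactly once, so it is a transversal. Conversely, $\{\mathbf x^J\}$ is itself a cell. This proves the second statement and injectivity.

Let $\mathcal C$ be closed, with members of size $r$. The set $P(\mathcal C)$ is compact. It is connected because the segment corresponding to an exchange is a cell. Take $\mathbf x\in P(\mathcal C)$, and choose its cell so that $\bigcup Q_i$ is the support of $\mathbf x$. Then $\mathbf x$ is an average, with positive weights, of the vectors of all the transversals.

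A vertex $w$ outside the support has a neighbor in each transversal, so $(M\mathbf x)_w\ge1/r$. If equality holds, $w$ has exactly one neighbor in each transversal. It is then adjacent to all of one $Q_i$ and to nothing else in the support. Let $W_i$ consist of $Q_i$ and the vertices attached to it in this way. Two such vertices $w,w'\in W_i\setminus Q_i$ are adjacent, since exchanging $w$ into a transversal must leave a maximal independent set. Hence $W_i$ is a clique of $H$.

For $\mathbf y\in\mathcal K$ supported on $W=\bigcup W_i$, it follows that

$$q(\mathbf y)\ge\sum_{i=1}^r\Big(\sum_{v\in W_i}y_v\Big)^2\ge\frac1r .$$

If $q(\mathbf y)=1/r$, the intersections of the support of $\mathbf y$ with the $W_i$ define a cell containing $\mathbf y$. When $\mathbf y$ is close to $\mathbf x$, these intersections contain the $Q_i$, so $\mathbf y\in P(\mathcal C)$.

Any other point near $\mathbf x$ has the form $\mathbf z=(1-\epsilon)\mathbf y+\epsilon\mathbf y'$. Here $\epsilon>0$ is small, $\mathbf y\in\mathcal K$ is near $\mathbf x$ and supported on $W$, and $\mathbf y'\in\mathcal K$ is supported off $W$. For some fixed $\eta>0$ we have $(M\mathbf y)_w\ge1/r+\eta$ for all $w\notin W$. Therefore

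$$q(\mathbf z)\ge\frac{(1-\epsilon)^2}{r}+2\epsilon(1-\epsilon)\Big(\frac1r+\eta\Big)=\frac1r+2\epsilon(1-\epsilon)\eta-\frac{\epsilon^2}r>\frac1r .$$

Thus $P(\mathcal C)$ is a peak.

Now let $P$ be any peak. A connected set that meets $P$, and on which $f$ is constant, is contained in $P$, because its intersection with $P$ is both open and closed in it. Choose $\mathbf x\in P$ with smallest support $I$. If two vertices of $I$ were adjacent, $f$ would be affine along the segment that transfers weight between them, and hence constant. An endpoint would be a point of $P$ with smaller support. So $I$ is independent.

On the face spanned by an independent set, $q(\mathbf y)=\sum y_v^2$, whose only local minimum is the barycenter. Hence $\mathbf x=\mathbf x^I$. For the same reason, every independent $J$ with $\mathbf x^J\in P$ is maximal. Since $f$ is constant along exchanges, the class $\mathcal C$ of $I$ is closed. The peaks $P$ and $P(\mathcal C)$ meet, so each contains the other. ∎

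## 3 A GREEDY PROCEDURE

Consider the following procedure, which returns a maximal independent set of $H$.

> While vertices remain, do the following. If some vertex has degree at most one in the remaining graph, select the lowest-numbered such vertex. Otherwise select a remaining vertex uniformly at random. Add the selected vertex to the output, and delete it and its neighbors.

Fix a member $I$ of a closed class, and put $m(v)=|N(v)\cap I|$. Call $v$ *safe* if $v\in I$ or $m(v)=1$. For safe $v$, write $H_v=H-N[v]$ and $I_v=I\setminus N[v]$. Note that $I_v$ is $I$ with one vertex removed. In the graph with no vertices, we regard $\{\emptyset\}$ as a closed class.

**Proposition 4** *If $v$ is safe, the class of $I_v$ in $H_v$ is closed. Adding $v$ to any of its members gives a member of the class of $I$.*

**Proof:** The set $I_v\cup\{v\}$ equals $I$ or arises from it by one exchange. An exchange in $H_v$ remains an exchange in $H$ when $v$ is added to both sets. This proves the second statement. The first follows because $J$ is maximal in $H_v$ whenever $J\cup\{v\}$ is maximal in $H$. ∎

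For $u\in I$, each neighbor $w$ of $u$ has a *link at $u$*, namely the set $(N(w)\cap I)\setminus\{u\}$. There are $d(u)$ links at $u$, counted with multiplicity. Let $\nu(u)$ be the largest number of them that are pairwise disjoint. Put

$$\lambda=\tfrac19\ln6=0.19908\ldots,\qquad\gamma=2\lambda-\tfrac12\ln2=0.05159\ldots,\qquad\tau=\lambda-\gamma=0.14748\ldots,$$

and define the *bonus* of $u\in I$ by the following table.

| $d(u)$ | bonus $\sigma(u)$ |
|---|---|
| $0$ | $\lambda$ |
| $1$ | $(1+1/m(w))\lambda$, where $w$ is the neighbor of $u$ |
| $2$ | $0.11$ if $\nu(u)=2$, otherwise $\gamma$ |
| $3$ | $0.045$ if $\nu(u)\ge2$, otherwise $0.015$ |
| $4$ | $0.015$ if $\nu(u)\ge3$, otherwise $0$ |
| $\ge5$ | $0$ |

Let $S(H,I)=\sum_{u\in I}\sigma(u)$. We shall show that the procedure ends in the class of $I$ with probability at least $e^{S(H,I)-\lambda n}$. Selecting a safe vertex $v$ increases the exponent in this bound by

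$$\Gamma(v)=\lambda(d(v)+1)+S(H_v,I_v)-S(H,I).$$

Write $\sigma_v$ for the bonus computed in $(H_v,I_v)$. For $u\in I_v$ we have

$$\sigma_v(u)\ge\sigma(u),\tag{2}$$

with one exception: if $d(u)=1$ and the neighbor $w$ of $u$ is deleted, the bonus falls by $\lambda/m(w)$. Indeed, if the degree of $u$ is unchanged, its links can only shrink, which cannot lower the bonus. If the degree drops from a value of at least two, then (2) holds because every entry in a row with $d(u)\ge2$ is at most every entry in the rows above it.

**Proposition 5** *If $d(v)\le1$, then $v$ is safe and $\Gamma(v)\ge0$.*

**Proof:** Safety follows from the maximality of $I$. If $d(v)=0$, then $v\in I$ and $\Gamma(v)=0$. Suppose $v\in I$ has the single neighbor $w$. We lose the bonus $(1+1/m(w))\lambda$ of $v$, and at most $\lambda/m(w)$ at each of the other $m(w)-1$ neighbors of $w$ in $I$. The total loss is at most $2\lambda$. Finally, suppose $v\notin I$ has the single neighbor $u\in I$. No vertex of $I_v$ loses a neighbor, so the loss is at most $\sigma(u)\le2\lambda$. ∎

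The random step is the heart of the proof. If all links at $u$ are singletons, the *type* of $u$ is the list of their multiplicities. For example, links $\{z\},\{z\},\{z'\}$ with $z\ne z'$ give type $(2,1)$. For distinct $u,z\in I$, let

$$\delta(u,z)=\sigma_z(u)-\sigma(u).$$

This is zero unless $u$ and $z$ have a common neighbor.

**Proposition 6** *If every vertex of $H$ has degree at least two, then*

$$\sum_{v\text{ safe}}e^{\Gamma(v)}\ge n.\tag{3}$$

*Equality requires every vertex of $I$ to have type $(2)$ or $(2,2)$. It also requires $\delta(u,z)=\tau$ whenever $z$ has type $(2)$ with links $\{u\},\{u\}$.*

**Proof:** By (2), all $\delta(u,z)$ are nonnegative. For $z\in I$,

$$\Gamma(z)=\lambda(d(z)+1)-\sigma(z)+\sum_u\delta(u,z).$$

We bound $e^{\Gamma(z)}$ below by a sum with one term for each $u$, and then charge that term to $u$ instead of $z$. Let $h(t)=\min\{3t,\,2t+\tau\}$. This function is increasing and equals $3t$ for $t\le\tau$. With $d=d(z)$, define the *deficit*

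$$
D(z)=\begin{cases}
3\tau&\text{if $z$ has type }(2),\\
d/2-2+3\ln3-3\lambda(d+1)+3\sigma(z)&\text{otherwise, if }d\le4,\\
1+d/2-e^{\lambda(d+1)}&\text{if }d\ge5 .
\end{cases}
$$

We claim that

$$e^{\Gamma(z)}\ge1+\frac{d(z)}2-D(z)+\sum_uh(\delta(u,z)).\tag{4}$$

If $z$ has type $(2)$ with links $\{u\},\{u\}$, then $\Gamma(z)=\ln2+\delta(u,z)-\tau$. Hence

$$e^{\Gamma(z)}\ge2+2(\delta(u,z)-\tau)\ge2-3\tau+h(\delta(u,z)),$$

and the first inequality is strict unless $\delta(u,z)=\tau$. For the other vertices with $d\le4$, use the tangent bound $e^t\ge3(1+t-\ln3)$ and $h(t)\le3t$. For $d\ge5$, we have $\sigma(z)=0$, and we use $Be^t\ge B+3t$ for $t\ge0$, with $B=e^{\lambda(d+1)}>3$. This proves (4).

Apart from type $(2)$, the deficits are as follows.

| $d(u)$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| $D(u)-3\sigma(u)$ | $0.50407\ldots$ | $0.40682\ldots$ | $6\gamma=0.30957\ldots$ | $0.19807\ldots$ | negative |

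The last entry holds because $e^{7\lambda}>4$ and $e^\lambda>9/8$.

Let $\ell(u)$ be the number of empty links at $u$, and $b(u)$ the number of links with at least two elements. Sharing each vertex outside $I$ equally among its neighbors in $I$, we get

$$n=\sum_{u\in I}\Big(1+\sum_{w\in N(u)}\frac1{m(w)}\Big)\le\sum_{u\in I}\Big(1+\frac{d(u)}2+\frac{\ell(u)}2-\frac{b(u)}6\Big).\tag{5}$$

There are $\sum_u\ell(u)$ safe vertices outside $I$. By (2), each satisfies $\Gamma(v)\ge3\lambda-0.11$, so that $e^{\Gamma(v)}>1.6$. Define the *credit* of $u$ as $T(u)=\sum_zh(\delta(u,z))$. Summing (4) and subtracting (5) gives

$$\sum_{v\text{ safe}}e^{\Gamma(v)}-n\ \ge\ \sum_{u\in I}\Big(T(u)+1.1\,\ell(u)+\frac{b(u)}6-D(u)\Big).\tag{6}$$

It remains to show that each term on the right is positive, except that it is zero for types $(2)$ and $(2,2)$. This is immediate if $d(u)\ge6$. It is also immediate if $\ell(u)\ge1$, because every deficit is less than $0.835$. So assume $d(u)\le5$ and $\ell(u)=0$.

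*Case 1: all links at $u$ are singletons.* Selecting $z$ removes from the type of $u$ the part belonging to $\{z\}$. A vertex left with one link has bonus $3\lambda/2$. The following table covers all partitions of $2,3,4$ and $5$.

| type of $u$ | $\sigma(u)$ | lower bound for $T(u)$ | $D(u)$ |
|---|---|---|---|
| $(2)$ | $\gamma$ | $h(\tau)=3\tau$ | $3\tau$ |
| $(1,1)$ | $0.11$ | $2h(3\lambda/2-0.11)>1.04$ | $<0.835$ |
| $(3)$ | $0.015$ | $h(\lambda-0.015)>0.515$ | $<0.452$ |
| $(2,1)$ | $0.045$ | $h(3\lambda/2-0.045)>0.654$ | $<0.542$ |
| $(1,1,1)$ | $0.045$ | $3h(0.065)=0.585$ | $<0.542$ |
| $(4)$, $(3,1)$ | $0$ | $h(\lambda)>0.545$ | $<0.310$ |
| $(2,2)$ | $0$ | $2h(\gamma)=6\gamma$ | $6\gamma$ |
| $(2,1,1)$ | $0.015$ | $h(0.095)+2h(0.03)=0.465$ | $<0.355$ |
| $(1,1,1,1)$ | $0.015$ | $4h(0.03)=0.36$ | $<0.355$ |
| $(5)$, $(4,1)$ | $0$ | $h(\lambda)>0.545$ | $<0.1981$ |
| $(3,2)$ | $0$ | $h(\gamma)+h(0.015)>0.1997$ | $<0.1981$ |
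| $(3,1,1)$ | $0$ | $h(0.11)=0.33$ | $<0.1981$ |
| $(2,2,1)$ | $0$ | $2h(0.045)=0.27$ | $<0.1981$ |
| $(2,1,1,1)$ | $0$ | $h(0.045)+3h(0.015)=0.27$ | $<0.1981$ |
| $(1,1,1,1,1)$ | $0$ | $5h(0.015)=0.225$ | $<0.1981$ |

In the remaining cases $b(u)\ge1$, so it suffices to prove $T(u)>D(u)-1/6$.

*Case 2: $b(u)\ge1$ and the links are pairwise disjoint.* For $d(u)=3,4,5$, choose one vertex from each link. These vertices already supply the credit shown for type $(1,\dots,1)$, and the deficit is the same as for that type. For $d(u)=2$, the links contain at least three vertices. So $T(u)\ge3h(\lambda-0.11)>0.8$, whereas $D(u)-1/6<0.67$.

*Case 3: $b(u)\ge1$ and some $z$ lies in at least two links.*

- If $d(u)=2$, then $\sigma(u)=\gamma$ and the links contain at least two vertices. Hence $T(u)\ge2h(\tau)>0.88>D(u)$.
- If $d(u)=3$, then $\delta(u,z)\ge\lambda-0.045>\tau$. Hence $T(u)>0.44$, whereas $D(u)-1/6<0.38$.
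- If $d(u)=4$ and $\nu(u)\le2$, then $\delta(u,z)\ge\gamma$. Hence $T(u)>0.154$, whereas $D(u)-1/6<0.143$.
- If $d(u)=4$ and $\nu(u)\ge3$, then selecting $z$ leaves exactly two links, and they are disjoint. Hence $T(u)\ge h(0.095)=0.285$, whereas $D(u)-1/6<0.19$.
- If $d(u)=5$, then $\delta(u,z)\ge0.015$. Hence $T(u)\ge0.045$, whereas $D(u)-1/6<0.032$.

This proves (3). The conditions for equality follow from (6) and from the strictness noted in the proof of (4). ∎

The main result of this section now follows by induction.

**Theorem 7** *Let $I$ belong to a closed class of an $n$-vertex graph $H$, and let $\pi(H,I)$ be the probability that the procedure returns a member of that class. Then*

$$\pi(H,I)\ge e^{S(H,I)-\lambda n}\ge6^{-n/9}.\tag{7}$$

**Proof:** The second inequality holds because bonuses are nonnegative. The first is trivial for $n=0$. Let $n\ge1$, and suppose that the first vertex selected is a safe vertex $v$. By Proposition 4 and induction, the conditional probability of ending in the class of $I$ is at least

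$$\pi(H_v,I_v)\ge e^{S(H_v,I_v)-\lambda(n-d(v)-1)}=e^{\Gamma(v)}\,e^{S(H,I)-\lambda n}.$$

If $H$ has a vertex of degree at most one, apply Proposition 5. Otherwise each safe vertex is selected with probability $1/n$, and Proposition 6 applies. ∎

Distinct classes give disjoint events, so there are at most $6^{n/9}$ closed classes. By Proposition 3, this is the bound in Theorem 2. The proof also tells us how to find the peaks.

**Corollary 8** *With probability at least $1-2^{-n}$, the characteristic vectors returned by $\lceil n\,6^{n/9}\rceil$ independent runs of the procedure meet every peak of (1). In particular, they include every strict local maximum.*

**Proof:** A given peak is missed with probability at most $e^{-n}$, and $6^{n/9}e^{-n}<2^{-n}$. ∎

Strict maximality can be tested in polynomial time. We thus obtain a randomized algorithm for listing all strict local maxima, and by the examples below its worst-case running time is optimal up to a polynomial factor. For the different task of finding one maximum clique, faster algorithms are known [16].

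## 4 EXTREMAL GRAPHS

The maximal independent sets of $R_d$ are the $d!$ placements of $d$ non-attacking rooks, and each is 2-dominating. In a disjoint union the numbers of 2-dominating independent sets multiply. Hence $n/9$ disjoint copies of $R_3$ have $6^{n/9}$ of them, as Nagy observed [8]. Since $R_3$ is self-complementary, the complement of this graph is the join in Theorem 2. The next proposition completes the proof of that theorem.

**Proposition 9** *If $H$ has $6^{n/9}$ closed classes, then every component of $H$ is isomorphic to $R_3$.*

**Proof:** By Theorem 7, every possible output of the procedure lies in a closed class, and both inequalities in (7) are equalities for every member $I$ of a closed class. In particular, $S(H,I)=0$. A vertex of degree at most one is safe, so it would belong to some such $I$ and have positive bonus. Hence all degrees are at least two. Equality must then hold in (3), and also in the first inequality of (7) for each $(H_v,I_v)$ with $v\in I$.

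By Proposition 6 and $S(H,I)=0$, every vertex of $I$ has type $(2,2)$. So each vertex outside $I$ has exactly two neighbors in $I$. Regard it as an edge joining them. The resulting multigraph on $I$ is a disjoint union of cycles of length at least three, with every edge doubled.

Suppose that $v$ lies on a cycle of length at least four. Then $H_v$ has minimum degree at least two, and the cycle becomes a doubled path with at least three vertices. An end $z$ of this path has type $(2)$, and the next vertex $u$ has type $(2,2)$. In $H_v$ we therefore have $\delta(u,z)=\gamma\ne\tau$. So (3) is strict for $(H_v,I_v)$, and hence so is the first inequality of (7), a contradiction.

Every possible output $I$ thus has size $n/3$ and splits into triples. Each pair within a triple has exactly two common neighbors, and these account for all the vertices outside $I$. Fix a triple $\{u_1,u_2,u_3\}$, and let $X_{ij}$ be the set of common neighbors of $u_i$ and $u_j$.

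With positive probability, the procedure selects the other triples one after another, then $u_3$, and then a vertex of $X_{12}$. If the two vertices of $X_{12}$ were adjacent, the output would have size $n/3-1$. So they are non-adjacent, and

$$J=(I\setminus\{u_1,u_2\})\cup X_{12}$$

is a possible output. Each vertex of $X_{13}\cup X_{23}$ has exactly two neighbors in $J$, and therefore exactly one in $X_{12}$. The vertices of $X_{12}$ belong to $J$, so they have degree four. By symmetry, any two of the sets $X_{ij}$ are joined by a perfect matching, and these three sets together with the triple form a component of $H$.

The three matchings form either two triangles or a hexagon. In the first case, the two common neighbors of $u_3$ and a vertex of $X_{12}$ would be adjacent. The preceding paragraph, applied to $J$, rules this out. So the matchings form a hexagon whose opposite pairs are the $X_{ij}$. This determines the component. It is $R_3$, with the triple as its diagonal. ∎

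When $n$ is large but not divisible by nine, the bound is still within six percent of the truth.

**Corollary 10** *For $n\ge120$, the maximum number of strict local maxima of (1) over all $n$-vertex graphs lies between $0.94\cdot6^{n/9}$ and $6^{n/9}$. The same holds for the maximum number of peaks.*

**Proof:** Every $n\ge120$ can be written as $9a+16b$ with integers $a\ge0$ and $0\le b\le8$. Let $H$ consist of $a$ copies of $R_3$ and $b$ copies of $R_4$. Its number of 2-dominating independent sets is

$$6^a24^b=6^{n/9}\big(24\cdot6^{-16/9}\big)^b\ge0.9927^8\cdot6^{n/9}>0.94\cdot6^{n/9}.$$

Now apply Theorems 1 and 2. ∎

## 5 STEEPER MAXIMA

At the characteristic vector of a maximal independent set $I$ of $H$, the Kuhn–Tucker multiplier of a vertex $v\notin I$ is $(m(v)-1)/|I|$. For $k\ge2$, the $k$-dominating independent sets therefore correspond to the strict local maxima at which all these multipliers are at least $(k-1)/|I|$.

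To count them, we use the *plain* greedy procedure. It gives the vertices independent uniform labels in $[0,1]$, scans them in decreasing order of label, and accepts each vertex that has no accepted neighbor.

**Theorem 11** *Let $k\ge2$, let $I$ be a $k$-dominating independent set of size $r$ in an $n$-vertex graph, and put $a=(n-r)/r$. The plain greedy procedure returns $I$ with probability at least*

$$\exp\Big(-r\int_0^1\ln(1+at^{k-1})\,dt\Big)\ \ge\ e^{-n/2k}.$$

*Consequently $mi_k(n)\le e^{n/2k}$ and $\zeta_k^k\le\sqrt e$.*

**Proof:** For each $v\notin I$, fix a set $E_v$ of $k$ neighbors in $I$. If every $v\notin I$ has a smaller label than some member of $E_v$, induction along the scan shows that the output is $I$. This event has probability

$$Z=\int_{[0,1]^I}\ \prod_{v\notin I}\max_{u\in E_v}s_u\ d\mathbf s .$$

Substitute $s_u=\psi(t_u)$, where

$$\psi(t)=t\Big(\frac{1+a}{1+at^{k-1}}\Big)^{1/(k-1)},\qquad\frac{\psi'(t)}{\psi(t)}=\frac1{t+at^k}.$$

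The function $\psi$ is an increasing bijection of $[0,1]$. The maximum of $k$ independent uniform variables has density $kt^{k-1}$, so Jensen's inequality gives

$$
\begin{aligned}
\frac{\ln Z}r&\ge\int_0^1\ln\psi'(t)\,dt+a\int_0^1kt^{k-1}\ln\psi(t)\,dt\\
&=\int_0^1(1+akt^{k-1})\ln\psi(t)\,dt-\int_0^1\ln t\,dt-\int_0^1\ln(1+at^{k-1})\,dt .
\end{aligned}
$$

Integration by parts shows that the first integral in the last line is $-1$. The second is also $-1$, so they cancel. This proves the first bound.

Next substitute $x=t^k$. Since $\ln(1+ay)/y$ is nonincreasing in $y$ and $t^{k-1}\ge x$,

$$k\int_0^1\ln(1+at^{k-1})\,dt\le\int_0^1\frac{\ln(1+ax)}x\,dx=:\Lambda(a).$$

The function $\Lambda$ is concave, with derivative $\ln(1+a)/a$. It satisfies the dilogarithm identity $\Lambda(a)+\Lambda(1/a)=\pi^2/6+\frac12\ln^2a$. Since $\Lambda(1/e)\ge1/e-1/(4e^2)>0.334$, we get $\Lambda(e)<1.811$. The tangent at $a=e$ has slope $\ln(1+e)/e<1/2$ and intercept $\Lambda(e)-\ln(1+e)<1.811-1.313<1/2$. Hence $\Lambda(a)\le(1+a)/2=n/2r$, which proves the second bound. Summing the probabilities over all $I$ gives the last statement. ∎

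Integrals of this form also arise in entropy bounds for designs, as in Linial and Luria [17]. The plain procedure cannot yield Theorem 7. If $H$ is $K_5$ with every edge subdivided once, it returns the five original vertices with probability $2/45<6^{-15/9}$.

## 6 OPEN QUESTIONS

Are the graphs in the proof of Corollary 10 exactly optimal for all large $n$? Does the bound $6^{n/9}$ hold for the number of connected components of the set of all local maxima of (1), including those that are not peaks? What is $\lim_k\zeta_k^k$? It exists and is at least $36^{1/9}=1.489\ldots$ by [9], and it is at most $\sqrt e=1.648\ldots$ by Theorem 11.

## References

[1] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 533–540, 1965.

[2] P. M. Pardalos and A. T. Phillips. A global optimization approach for solving the maximum clique problem. *Int. J. Computer Math.*, 33, 209–216, 1990.

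[3] M. Pelillo. Relaxation labeling networks for the maximum clique problem. *J. Artif. Neural Networks*, 2, 313–328, 1995.

[4] M. Pelillo and A. Jagota. Feasible and infeasible maxima in a quadratic program for maximum clique. *J. Artif. Neural Networks*, 2, 411–420, 1995.

[5] L. E. Gibbons, D. W. Hearn, P. M. Pardalos, and M. V. Ramana. Continuous characterizations of the maximum clique problem. *Math. Oper. Res.*, 22, 754–768, 1997.

[6] J. W. Moon and L. Moser. On cliques in graphs. *Israel J. Math.*, 3, 23–28, 1965.

[7] I. M. Bomze. Evolution towards the maximum clique. *J. Global Optim.*, 10, 143–164, 1997.

[8] Z. L. Nagy. On the number of $k$-dominating independent sets. *J. Graph Theory*, 84, 566–580, 2017.

[9] D. Gerbner, B. Keszegh, A. Methuku, B. Patkós, and M. Vizer. An improvement on the maximum number of $k$-dominating independent sets. *J. Graph Theory*, 91, 88–97, 2019. arXiv:1709.04720.

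[10] N. Alon and S. Friedland. The maximum number of perfect matchings in graphs with a given degree sequence. *Electron. J. Combin.*, 15, N13, 2008.

[11] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, Article 11, 1999.

[12] T. Feder and R. Motwani. Worst-case time bounds for coloring and satisfiability problems. *J. Algorithms*, 45, 192–201, 2002.

[13] R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *Proc. 22nd Ann. Symp. Found. Comput. Sci.*, 364–375, 1981.

[14] F. V. Fomin, F. Grandoni, and D. Kratsch. A measure & conquer approach for the analysis of exact algorithms. *J. ACM*, 56(5), Article 25, 2009.

[15] M. Laurent and L. F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. *SIAM J. Optim.*, 32, 491–518, 2022.

[16] M. Xiao and H. Nagamochi. Exact algorithms for maximum independent set. *Inform. and Comput.*, 255, 126–146, 2017.

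[17] N. Linial and Z. Luria. An upper bound on the number of Steiner triple systems. *Random Structures Algorithms*, 43, 399–406, 2013.
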